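# Shared directions, covariate smoothness and root-$n$ estimation of average treatment effects under sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

## Summary

Dimension reduction is used to ease adjustment for confounding, but it is unclear which dimension then matters. We consider a fixed number of covariates having a positive density and exponential tails, with bounded outcomes and strict overlap. The propensity score depends on at most $d_T$ unknown linear indices, and each outcome regression on at most $d_Y\leqslant d_T$. At most $r$ directions are shared, and the others are separated by angles bounded away from zero. Let $\alpha$, $\beta$ and $\gamma$ be the Hölder exponents of the propensity score, the outcome regressions and the unknown log density. We show that root-$n$ estimation of the average treatment effect is possible if $\min\{(\alpha+\beta)/r,\ \alpha/d_T+(\beta+\gamma)/d_Y\}$ exceeds $1/2$. If it is below $1/2$, this is impossible over sufficiently large Hölder balls. When $d_T=d_Y=d$, the effective dimension is thus $\max(r,d-2\gamma)$. Above the threshold, one estimator attains the nonparametric efficiency bound without being given the subspaces, their dimensions or the exponents. For binary outcomes with a common outcome subspace and $\beta+\gamma<d_Y/2$, no estimator has a smaller local minimax variance, although the semiparametric bound of the reduced model is generally smaller.

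*Some key words*: Central mean subspace; Covariate density; Local minimax risk; Principal angle; Semiparametric efficiency; Structural adaptation.

## 1. Introduction

Adjustment for confounding becomes harder as the number $p$ of covariates grows. Suppose that the propensity score and the outcome regressions have Hölder exponents $\alpha$ and $\beta$. The average treatment effect can be estimated at the rate $n^{-1/2}$, with the variance of Hahn (1998), if $\alpha+\beta>p/2$, and not if $\alpha+\beta<p/2$ (Robins et al., 2008, 2009). For a covariate density bounded above and below on a cube, the smoothness of the density has no bearing on this threshold (Liu et al., 2017).

Sufficient dimension reduction aims to replace $p$ by a smaller number. Huang & Chan (2017) adjusted for a joint central subspace, which carries both the propensity score and the outcome distributions. They attained Hahn's bound with kernels whose order grows with the dimension of that subspace. Others have reduced the treatment and outcome regressions separately (Hu et al., 2014; Ma et al., 2019), or nonlinearly (Choi et al., 2026). Reducing only the outcome can give an asymptotic variance below Hahn's bound (Luo et al., 2017), as can discarding covariates that predict only the treatment (Hahn, 2004; de Luna et al., 2011). Two questions behind the search for a balancing score of low dimension and high efficiency remain. Which dimension determines whether root-$n$ estimation is possible? And which variance can be guaranteed?

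In this paper, the propensity score has at most $d_T$ indices and each outcome regression has at most $d_Y\leqslant d_T$. At most $r$ directions are shared or nearly shared, and $p\geqslant d_T+d_Y-r$ is fixed. Outcomes are bounded and overlap is strict. The covariates have exponential tails and an unknown log density of Hölder exponent $\gamma$. We show that the threshold for root-$n$ estimation is $\rho=1/2$, where

$$
\rho=\min\left(\frac{\alpha+\beta}{r},\ \frac{\alpha}{d_T}+\frac{\beta+\gamma}{d_Y}\right) \tag{1}
$$

and the first term is infinite if $r=0$. The boundary case $\rho=1/2$ is not decided. In contrast to the unreduced problem, the covariate density enters the threshold: its smoothness substitutes for that of the regressions, but only in directions that they do not share. The threshold is the same whether the subspaces are known or unknown, and they need not be identifiable.

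We also answer the second question for binary outcomes with a common outcome subspace, when $\rho>1/2$ and $\beta+\gamma<d_Y/2$. The local minimax variance is then exactly Hahn's bound. The smaller variance suggested by the reduced model cannot be attained uniformly, even locally.

The closest earlier methods are those of Liu et al. (2017) and Newey & Robins (2018). They use bases fixed in advance and bound the bias by a product of two approximation errors. Even with known subspaces, that bound leads at best to the condition $\alpha/d_T+\beta/d_Y>1/2$, which is strictly stronger than $\rho>1/2$ unless $r=d_T$. We use the fact that errors oscillating in different directions are nearly orthogonal under a smooth density. This is a quantitative form of the principle behind Hörmander's (1983) criterion for multiplying distributions, and we use weighted Fourier norms of the kind he studied. The estimator also borrows double cross-fitting from Newey & Robins (2018), iterated bias correction from Robins et al. (2008), and the use of pairs of smoothers from Goldenshluger & Lepski (2009). The lower bounds build on the random-sign priors of Birgé & Massart (1995) and Robins et al. (2009). For a different target, the conditional effect at a point, Hou & Li (2026) found that minimax rates depend on the smoothness of the design.

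## 2. Separate sufficient dimension reduction

### 2·1. *Notation and model construction*

We observe independent copies $O_1,\ldots,O_n$ of $O=(X,T,Y)$, where $X\in\mathbb R^p$, $T$ is binary and $Y=Y(T)$. Write $\pi(x)=\mathrm{pr}(T=1\mid X=x)$, $\pi_1=\pi$, $\pi_0=1-\pi$, $m_k(x)=E\{Y(k)\mid X=x\}$ and $\sigma_k^2(x)=\mathrm{var}\{Y(k)\mid X=x\}$. The target is $\tau=E\{Y(1)-Y(0)\}$. Let

$$
\phi_k(O)=m_k(X)+\frac{1(T=k)\{Y-m_k(X)\}}{\pi_k(X)},\qquad \phi=\phi_1-\phi_0 .
$$

Under unconfoundedness, $\phi(O)$ has mean $\tau$, and its variance is Hahn's bound

$$
\sigma^2_{\rm eff}=\mathrm{var}\{m_1(X)-m_0(X)\}+E\left\{\frac{\sigma_1^2(X)}{\pi(X)}+\frac{\sigma_0^2(X)}{1-\pi(X)}\right\}. \tag{2}
$$

For $s>0$, let $\|G\|_{s,D}$ be the Hölder norm on $D$. It is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. We omit $D$ when $D=\mathbb R^p$. The orthogonal projection onto a subspace $S$ is $P_S$, and $B(x,1)$ is the unit ball centred at $x$.

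Fix $\alpha,\beta,\gamma>0$, $L\geqslant 2$ and integers $0\leqslant r\leqslant d_Y\leqslant d_T$, with $d_Y\geqslant1$ and $d_T+d_Y-r\leqslant p$.

*Assumption* 1 (Unconfoundedness and overlap). We have $T\perp\!\!\!\perp\{Y(0),Y(1)\}\mid X$, $0\leqslant Y\leqslant1$ and $1/L\leqslant\pi\leqslant1-1/L$.

*Assumption* 2 (Dimension reduction). There are subspaces $S_T$, $S_0$ and $S_1$, with $\dim S_T\leqslant d_T$ and $\dim S_k\leqslant d_Y$, such that $\pi(x)=\pi(P_{S_T}x)$ and $m_k(x)=m_k(P_{S_k}x)$. Moreover, $\|\pi\|_\alpha\leqslant L$ and $\|m_k\|_\beta\leqslant L$ $(k=0,1)$.

*Assumption* 3 (Shared directions). Each $S_k$ contains a subspace $C_k$ of dimension at most $r$ such that $\mathrm{dist}(\omega,S_T)\geqslant \mathrm{dist}(\omega,C_k)/L$ for all $\omega\in S_k$.

*Assumption* 4 (Covariate distribution). The vector $X$ has a positive density $f$, $E\{\exp(|X|/L)\}\leqslant L$, and $\|\log f-\log f(x)\|_{\gamma,B(x,1)}\leqslant L(1+|x|)^L$ for all $x$.

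Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4.

*Remark* 1. Assumption 3 holds if at most $r$ principal angles between $S_k$ and $S_T$ have sine below $1/L$. It is vacuous when $r=d_Y$. The joint central mean subspace of Huang & Chan (2017) is contained in $S_T+S_0+S_1$, and its dimension may be much larger than $d_T$.

*Remark* 2. The regressions need not vary in every direction of their subspaces, so weak and redundant indices are allowed. For suitable $L$, Assumption 4 covers nonsingular normal distributions and their finite mixtures. No linearity or ellipticity condition is imposed.

### 2·2. *Estimation without recovery of the subspaces*

The bias of a doubly robust estimator is the integral of a propensity error times an outcome error times the density. The first error has its frequencies in $S_T$ and the second in $S_k$. A frequency $\sigma\in S_T$ interacts with a frequency $\omega\in S_k$ only through the frequency $\omega-\sigma$ of the density. We therefore smooth very little along shared directions and much more along the others.

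We describe an estimator $\hat\psi_1$ of $E\{m_1(X)\}$. Replacing $T$ by $1-T$ gives $\hat\psi_0$, and $\hat\tau=\hat\psi_1-\hat\psi_0$. The tuning constants are $t\in(0,1)$, $\varepsilon,\delta>0$, positive integers $I$ and $J$, and an upper bound on $L$, which we also denote by $L$.

Fix infinitely differentiable functions with values in $[0,1]$ as follows. The function $w$ is supported in $[-1,1]^p$ and its integer translates sum to one. The function $\chi$ equals one on $[-1,1]^p$ and is supported in $[-2,2]^p$. The function $\tilde\chi$ equals one on $[-2,2]^p$ and is supported in the interior of $Q=[-3,3]^p$. The univariate function $b$ equals one on $[-1,1]$ and is supported in $[-2,2]$.

*Step* 1. Put $\ell=n^{-\delta}$. For each $z\in\mathbb Z^p$ with $|\ell z|\leqslant(\log n)^2$, keep the $N=N_z$ observations whose rescaled covariate $X/\ell-z$ lies in $Q$. In Steps 2–4, $X$ denotes the rescaled covariate. If $N<2J+2$, set $\hat\theta_z=0$. Otherwise form $2J+2$ folds of equal size, dropping any remainder. From one fold compute the treated fraction $\bar T$, and set $\hat g=6^{-p}\max(\bar T,1/L)$.

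*Step* 2. A candidate $s$ consists of an admissible triple $(d_T,d_Y,r)$ and subspaces $S_T$, $S$ and $C\subset S$ of dimensions at most $d_T$, $d_Y$ and $r$. Take a net of candidates, of size polynomial in $N$, that approximates each candidate by one with the same triple and dimensions, and with projection matrices within $1/N$ in operator norm. For $i=0,\ldots,I$, let

$$
y_i=\frac{it}{Id_Y},\qquad x_i=y_i+\Big(1-\frac iI\Big)\frac tr ,
$$

with $x_i=y_i$ if $r=0$. Associate with $s$ the $I+2$ functions of $\omega\in\mathbb R^p$ given by

$$
b\Big(\frac{|P_{S_T}\omega|}{N^{t/d_T+\varepsilon}}\Big)\,b\Big(\frac{|\omega-P_{S_T}\omega|}{N^{\varepsilon}}\Big),\qquad
b\Big(\frac{|P_C\omega|}{N^{x_i+\varepsilon}}\Big)\,b\Big(\frac{|P_S\omega-P_C\omega|}{N^{y_i+\varepsilon}}\Big)\,b\Big(\frac{|\omega-P_S\omega|}{N^{\varepsilon}}\Big). \tag{3}
$$

For a pair $(s,s')$, let $\kappa=1-\prod_l(1-\kappa_l)$, where $\kappa_l$ runs over the $2I+4$ functions associated with $s$ and $s'$. Let $K$ denote both the kernel with Fourier transform $\kappa$ and the operator of convolution with it.

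*Step* 3. Write $\mathbb P_j$ for the average over the $j$th of $J$ folds. For a response $U$, set $\hat F_0=0$ and

$$
\hat F_j(x)=K(\tilde\chi\hat F_{j-1})(x)+\hat g^{-1}\,\mathbb P_j\big[\{U-T\tilde\chi(X)\hat F_{j-1}(X)\}K(x-X)\big]\quad(j=1,\ldots,J). \tag{4}
$$

Let $\hat A$ be $\hat F_J$ for $U=w(X)$, computed from $J$ unused folds. Let $\hat M$ be $\hat F_J$ for $U=T\chi(X)Y$, computed from $J$ others. With $\mathbb P_0$ denoting the average over the last fold, calculate

$$
\hat\theta(s,s')=\mathbb P_0\big[w(X)\hat M(X)+T\tilde\chi(X)\hat A(X)\{\chi(X)Y-\hat M(X)\}\big]. \tag{5}
$$

*Step* 4. Calculate $\min_s\max_{s'}\hat\theta(s,s')$ over the net, and truncate it to $[-L-1,L+1]$. Let $\hat\theta_z$ be the average of this quantity over the $2J+2$ cyclic assignments of roles to folds.

*Step* 5. Set $\hat\psi_1=\sum_z(N_z/n)\hat\theta_z$.

**Theorem 1.** *Suppose that $\rho>1/2$. The tuning constants can be chosen so that, for some $c>0$,*

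$$
\sup_{P\in\mathcal P}E\Big\{\hat\tau-\frac1n\sum_{i=1}^n\phi(O_i)\Big\}^2=O(n^{-1-c}). \tag{6}
$$

*There is also a sequence of tuning constants, depending only on $n$ and $p$, for which the left-hand side of* (6) *is $o(n^{-1})$ for every class $\mathcal P$ with $\rho>1/2$. In either case, $n^{1/2}(\hat\tau-\tau)\to N(0,\sigma^2_{\rm eff})$ in distribution, and $nE(\hat\tau-\tau)^2-\sigma^2_{\rm eff}\to0$ uniformly over $\mathcal P$.*

All proofs are given in the Appendix.

*Remark* 3. No candidate has to be selected correctly. The proof shows that $\hat\theta(s,s')$ is accurate whenever either argument is close to the truth, whatever the other may be. The value $\min_s\max_{s'}\hat\theta(s,s')$ lies between two such estimates.

## 3. Limits on the estimation of average treatment effects

### 3·1. *Necessity of the threshold*

**Theorem 2.** *Suppose that $\rho<1/2$ and that $L$ exceeds a constant depending only on $(p,\alpha,\beta,\gamma)$. Then there is $c>0$ such that, for all large $n$,*

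$$
\inf_{\tilde\tau}\sup_{P\in\mathcal P}E(\tilde\tau-\tau)^2\geqslant c\,n^{-4\rho/(1+2\rho)},
$$

*where the infimum is over all estimators. The bound remains valid if the subspaces are known and $Y$ is binary.*

Since $4\rho/(1+2\rho)<1$, root-$n$ estimation fails. The first term in (1) is the obstruction of Robins et al. (2009), acting in the shared directions. The second has a different source. The propensity score and the outcome regression oscillate independently, each in its own subspace, while the density oscillates like their product. This makes treated units slightly more common where the outcome is high, or where it is low, and the sample cannot tell which.

### 3·2. *The attainable variance*

Suppose that $Y$ is binary and that $S_0=S_1=S$ is known. The semiparametric efficiency bound is then (2) with $\pi(X)$ replaced by $E\{\pi(X)\mid P_SX\}$ (Hahn, 2004; de Luna et al., 2011). When $0<m_k<1$, Jensen's inequality shows that it is strictly below $\sigma^2_{\rm eff}$ unless $\pi(X)$ is a function of $P_SX$. One might therefore expect to improve on Theorem 1. The next result gives a condition under which this cannot be done.

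Let $P^0\in\mathcal P$ have a binary outcome, regressions $m_k$ bounded away from zero and one, and $S_0=S_1=S$ of dimension $d_Y$. For $\Delta>0$, let $\mathcal N_\Delta$ consist of the binary-outcome distributions that satisfy Assumptions 1–4 with $2L$ in place of $L$, have the same subspaces and propensity score as $P^0$, and have $m_0$, $m_1$ and $\log f$ uniformly within $\Delta$ of those of $P^0$.

**Theorem 3.** *Suppose that $\beta+\gamma<d_Y/2$. For every such $P^0$ and every $\Delta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal N_\Delta}nE(\tilde\tau-\tau)^2\geqslant\sigma^2_{\rm eff}(P^0).
$$

*If also $\rho>1/2$, the estimator of Theorem* 1 *attains this bound as $\Delta\to0$.*

*Remark* 4. A mixture of distributions that all satisfy the outcome restriction can imitate a violation of it of size $n^{-1/2}$. The restriction then carries no first-order information about $\tau$. Ritov & Bickel (1990) gave examples in which an information bound is unattainable because the root-$n$ rate is lost. Here the rate is retained, and the constant reverts to that of the unrestricted model.

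## 4. Special cases

Table 1 lists the condition $\rho>1/2$ for several forms of dimension reduction. In each row, reversing the strict inequality gives the condition of Theorem 2.

Table 1. *Conditions for root-$n$ estimation under Assumptions* 1–4

| Structure | $(d_T,d_Y,r)$ | Condition |
|---|---|---|
| No reduction | $(p,p,p)$ | $\alpha+\beta>p/2$ |
| All directions may be shared | $(d,d,d)$ | $\alpha+\beta>d/2$ |
| At most $r$ shared directions | $(d,d,r)$ | $\alpha+\beta>\max(r,d-2\gamma)/2$ |
| No shared direction | $(d,d,0)$ | $\alpha+\beta+\gamma>d/2$ |
| Outcome reduction only | $(p,d,d)$ | $\beta+\min(\alpha,\gamma+\alpha d/p)>d/2$ |

If no direction is shared and $\gamma\geqslant d_Y/2$, any positive smoothness of the regressions suffices.

As another example, let the propensity score and the outcome regressions be Lipschitz functions of five indices each, with one shared direction and $S_0=S_1$. The joint dimension is nine, so an analysis that uses only the joint subspace would require $\alpha+\beta>9/2$. The product of approximation errors would require $\alpha+\beta>5/2$. Both conditions fail, since $\alpha+\beta=2$. Nevertheless, root-$n$ estimation is possible if $\gamma>1/2$, and it is impossible if $\gamma<1/2$. For binary outcomes and $1/2<\gamma<3/2$, Hahn's bound is the exact local minimax variance in the sense of Theorem 3.

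## 5. Discussion

The joint central subspace determines the efficient influence function, but its dimension can greatly overstate the smoothness needed to attain the corresponding variance. With smoothly distributed covariates, the shared directions set the threshold. With roughly distributed covariates, the other directions matter too, and Theorem 3 shows that the variance targeted by Huang & Chan (2017) can be optimal even when a further exclusion restriction is known to hold.

Several cases are left open. A propensity score with fewer indices than the outcome is covered by taking $d_T=d_Y$, but we have not found the sharp threshold for that smaller model. We do not claim that the rate in Theorem 2 is attainable, and we have not determined the best variance when $\beta+\gamma\geqslant d_Y/2$. Assumption 4 excludes discrete covariates and densities that jump at the edge of their support. Finally, the estimator establishes attainability but is not practical. Its net has size $n^{O(p^2)}$, and a faster construction would be valuable.

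## Appendix

### A·1. *Proof of Theorem* 1

We write $\lesssim$ for inequality up to a constant depending only on the class and the tuning constants. It suffices to treat $\hat\psi_1$. Put $m=m_1$, $S=S_1$ and $C=C_1$.

*Choice of constants.* Choose positive $\alpha'<\alpha$, $\beta'<\beta$ and $\gamma'<\gamma$ for which the corresponding value $\rho'$ of (1) exceeds $1/2$. Choose $t$ close to one, and then $I$ large and $\varepsilon$ small, so that

$$
c_1=\min\Big(t\rho'-\frac{\gamma}{I}-\frac12,\ \frac{1-t-p\varepsilon}{2},\ \frac{t\alpha}{d_T},\ \frac{t\beta}{d_Y},\ \frac12\Big)>0 .
$$

Take $0<\delta\leqslant c_1/(4p)$, put $\nu=\delta\min(\alpha,\gamma,1)/2$, and take $J\geqslant(\alpha+2)/\nu$.

*Reduction to one cube.* We shall prove that, uniformly in the cubes of Step 1 and in $N\geqslant1$,

$$
E\Big[\Big\{\hat\theta_z-\frac1N\sum_{i=1}^n w(X_i/\ell-z)\phi_1(O_i)\Big\}^2\ \Big|\ N_z=N\Big]\lesssim N^{-1-c_1}. \tag{A1}
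$$

After multiplication by $N_z/n$, each error has $L_2$ norm $O(n^{-1/2-c_1/2})$. There are $O\{n^{p\delta}(\log n)^{2p}\}$ cubes. For large $n$, their weights $w(x/\ell-z)$ sum to one on $|x|\leqslant(\log n)^2-1$. The complement of this ball has probability smaller than any power of $n$, and $\phi_1$ is bounded. The triangle inequality therefore gives (6).

Now fix a cube and condition on $N$. Its observations are independent and identically distributed. Both terms in (A1) are bounded, so we may assume that $N$ is large. From here on, $f$ denotes the conditional density of the rescaled covariate on $Q$, and $\pi$ and $m$ denote the rescaled regressions on $\mathbb R^p$. Their subspaces are unchanged, and $\|1/\pi\|_\alpha+\|m\|_\beta\lesssim1$.

On a fixed bounded set, rescaling shrinks the Hölder norm of order $s$ of a function centred at its value at the origin by a factor $O(\ell^{\min(s,1)})$. Since $N\leqslant n$ and $|\ell z|\leqslant(\log n)^2$, Assumptions 2 and 4 give, on $Q$,

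$$
\pi=\pi(0)(1+u_1),\qquad f=6^{-p}(1+u_2),\qquad \|u_1\|_\alpha+\|u_2\|_{\gamma,Q}\lesssim N^{-\nu}. \tag{A2}
$$

Here $u_1$ is a function of $P_{S_T}x$ on all of $\mathbb R^p$, obtained by multiplying $\pi/\pi(0)-1$ by a smooth cut-off in $P_{S_T}x$. Define

$$
g=\pi f,\qquad A=w/\pi,\qquad M=\chi m,\qquad \eta=\tilde\chi(1-g/\hat g),\qquad \theta=\int AMg=E\{w(X)\phi_1(O)\}.
$$

We say that a bound holds with high probability if, for each fixed $q$, it holds with probability $1-O(N^{-q})$, with constants that may depend on $q$. Such bounds can be imposed simultaneously over the net.

By Hoeffding's inequality, $u_0=6^{-p}\pi(0)/\hat g-1$ satisfies $|u_0|\lesssim N^{-\nu}$ with high probability. We condition on a first fold for which this holds. Then

$$
\eta=\tilde\chi\{1-(1+u_0)(1+u_1)(1+u_2)\},\qquad \|\eta\|_\infty\lesssim N^{-\nu}. \tag{A3}
$$

*The kernels.* We have $y_i\leqslant x_i\leqslant t$ and $rx_i+(d_Y-r)y_i\leqslant t$. Each function in (3) therefore has support of volume $O(V)$, where $V=N^{t+p\varepsilon}$, and of diameter $O(N)$. Its inverse Fourier transform has bounded $L_1$ norm, by scaling in each orthogonal block. Since the number of factors in $\kappa$ is fixed, every $K$ is real and even, with

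$$
0\leqslant\kappa\leqslant1,\qquad \int|K|\lesssim1,\qquad \|K\|_\infty+\int K^2\lesssim V,\qquad \|\nabla K\|_\infty\lesssim NV. \tag{A4}
$$

*Weighted norms.* The spectrum of a function is the support of its Fourier transform. For a positive continuous $W$, let $\|F\|_W$ be the $L_2$ norm of $W$ times the Fourier transform of $F$, normalized to equal $\|F\|_{L_2}$ when $W=1$.

**Lemma A1.** *Let $G$ be bounded, and suppose that $W(\omega+\zeta)\leqslant\Lambda W(\omega)$ for all $\omega$ and all $\zeta$ in the spectrum of $G$. Then $\|GF\|_W\leqslant8\Lambda\|G\|_\infty\|F\|_W$ for all $F\in L_2$.*

*Proof.* Let $\Pi_i$ be the orthogonal projection onto frequencies with $2^i\leqslant W<2^{i+1}$. On the spectrum of $G\Pi_iF$ we have $W\leqslant2^{i+1}\Lambda$, so $\Pi_{i+h}(G\Pi_iF)=0$ if $2^h>2\Lambda$. For any other integer $h$, orthogonality gives

$$
\Big\|\sum_i\Pi_{i+h}(G\Pi_iF)\Big\|_W^2\leqslant\sum_i4^{i+h+1}\|G\|_\infty^2\|\Pi_iF\|_{L_2}^2\leqslant4^{h+1}\|G\|_\infty^2\|F\|_W^2 .
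$$

Take square roots and sum over $h$ with $2^h\leqslant2\Lambda$. $\square$

We use the standard dyadic decomposition (Triebel, 1983). A function $G$ with $\|G\|_s<\infty$ is a sum $\sum_{j\geqslant0}G_j$, where $G_j$ has spectrum in $\{|\omega|\leqslant2^{j+1}\}$ and $\|G_j\|_\infty\lesssim2^{-js}\|G\|_s$. The pieces are convolutions of $G$, so their spectra lie in a subspace whenever $G$ depends only on the projection onto it. If $G$ is smooth with compact support, the $L_2$ and supremum norms of $G_j$ are $O(2^{-jq})$ for every $q$.

Put $R=N^{t/d_T}$ and take

$$
W(\omega)=\sup_{\sigma\in S_T}\,(R+|\sigma|)^{-\alpha'}(1+|\omega-\sigma|)^{-\gamma'}\leqslant1 .
$$

The triangle inequality gives $W(\omega+\zeta)\leqslant(1+|\zeta|)^{\gamma'}W(\omega)$ for all $\zeta$. For $\zeta\in S_T$, replacing $\sigma$ by $\sigma+\zeta$ gives $W(\omega+\zeta)\leqslant(1+|\zeta|)^{\alpha'}W(\omega)$. Replacing $\zeta$ by $-\zeta$ shows that $1/W$ satisfies the same two inequalities.

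Apply Lemma A1 to each dyadic piece of $G$. In either of the norms $\|\cdot\|_W$ and $\|\cdot\|_{1/W}$, multiplication by $G$ has operator norm $O(\|G\|_\gamma)$. If $G$ depends only on $P_{S_T}x$, the operator norm is also $O(\|G\|_\alpha)$. Expanding (A3) and using (A2), we obtain

$$
\|\eta F\|_{W}\lesssim N^{-\nu}\|F\|_{W},\qquad \|\eta F\|_{1/W}\lesssim N^{-\nu}\|F\|_{1/W},\qquad \|\tilde\chi gF\|_W\lesssim\|F\|_W, \tag{A5}
$$

where the last bound uses $\tilde\chi g=\hat g(\tilde\chi-\eta)$. The operator $K$ has norm at most one in both norms, whatever the candidates.

**Lemma A2.** *Let $s^*$ be the member of the net that approximates the true triple and subspaces. If $K$ corresponds to a pair containing $s^*$, then*

$$
\|A\|_{1/W}\lesssim N^{\alpha},\qquad \|A-KA\|_{1/W}\lesssim1,\qquad \|M-KM\|_W\lesssim N^{-1/2-c_1},
$$

*and $\|A-KA\|_\infty+\|M-KM\|_\infty\lesssim N^{-c_1}$.*

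*Proof.* In terms of the true subspaces, define

$$
B_T=\{\omega\in S_T:|\omega|\leqslant R\},\qquad B_i=\{\omega\in S:|P_C\omega|\leqslant N^{x_i},\ |\omega-P_C\omega|\leqslant N^{y_i}\}.
$$

Points of these sets have norm at most $2N$, so the error of the net moves each projection in (3) by at most four. For large $N$, it follows that $\kappa=1$ within distance $N^\varepsilon/2$ of $B_T\cup B_0\cup\cdots\cup B_I$.

Write $A=\sum_{j,l}w_l(1/\pi)_j$ in dyadic pieces. The $(j,l)$th term has $L_2$ and supremum norms $O(2^{-j\alpha-lq})$ for every $q$. On its spectrum,

$$
1/W\leqslant(R+2^{j+1})^{\alpha'}(1+2^{l+1})^{\gamma'}.
$$

Summation gives the bound on $\|A\|_{1/W}$. A term is reproduced by $K$ if $2^{j+1}\leqslant R$ and $2^{l+1}\leqslant N^\varepsilon/2$. Terms with $2^{l+1}>N^\varepsilon/2$ contribute less than any power of $N$, in both norms. Terms with $2^{j+1}>R$ contribute $O(1)$ in $\|\cdot\|_{1/W}$ and $O(R^{-\alpha})$ in the supremum norm. This proves the bounds on $A-KA$. The same argument, with $B_I$ in place of $B_T$, bounds $\|M-KM\|_\infty$.

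For the remaining bound, we claim that every $\omega\in S$ outside $B_0\cup\cdots\cup B_I$ satisfies

$$
|\omega|^{-\beta'}W(\omega)\lesssim N^{-t\rho'+\gamma/I}. \tag{A6}
$$

Put $v=|\omega-P_C\omega|$. By Assumption 3, $|\omega-\sigma|\geqslant v/L$ for every $\sigma\in S_T$. Separating the cases $|\sigma|\geqslant|\omega|/2$ and $|\sigma|<|\omega|/2$ gives

$$
|\omega|^{-\beta'}W(\omega)\lesssim|\omega|^{-\alpha'-\beta'}(1+v)^{-\gamma'}+R^{-\alpha'}|\omega|^{-\beta'-\gamma'} .
$$

Since $\omega\notin B_I$, we have $|\omega|>N^{t/d_Y}$, so the second term is at most $N^{-t\rho'}$. If $v>N^{t/d_Y}$, the first term is at most $N^{-t(\alpha'+\beta'+\gamma')/d_Y}\leqslant N^{-t\rho'}$, because $d_Y\leqslant d_T$.

Otherwise let $i$ be the least index with $v\leqslant N^{y_i}$. Then $1+v\geqslant N^{y_i-1/I}$. Since $\omega\notin B_i$, we also have $|P_C\omega|>N^{x_i}$, which forces $r\geqslant1$. Finally,

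$$
(\alpha'+\beta')x_i+\gamma'y_i=t\Big\{\Big(1-\frac iI\Big)\frac{\alpha'+\beta'}{r}+\frac iI\,\frac{\alpha'+\beta'+\gamma'}{d_Y}\Big\}\geqslant t\rho' .
$$

This proves (A6).

Now write $M$ as the sum of the products of the $l$th dyadic piece of $\chi$ and the $j$th dyadic piece of $m$. Terms with $2^{l+1}>N^\varepsilon/2$ are negligible, since $W\leqslant1$. For another term, any point of its spectrum at which $\kappa\neq1$ has the form $\omega+\zeta$. Here $|\zeta|\leqslant2^{l+1}$, $|\omega|\leqslant2^{j+1}$, and $\omega\in S$ lies outside every $B_i$. By (A6),

$$
W(\omega+\zeta)\lesssim2^{l\gamma'+j\beta'}N^{-t\rho'+\gamma/I}.
$$

The term has $L_2$ norm $O(2^{-j\beta-lq})$, and summation completes the proof. $\square$

*The bias.* Fix a pair containing $s^*$, and let $F$ be $A$ or $M$. The corresponding response satisfies $E(U\mid X=x)f(x)=F(x)g(x)$, and $\tilde\chi F=F$. Thus (4) can be written as

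$$
\hat F_j=K\{F-\eta(F-\hat F_{j-1})\}+\xi_j,\qquad \xi_j(x)=\hat g^{-1}(\mathbb P_j-P)\big[\{U-T\tilde\chi(X)\hat F_{j-1}(X)\}K(x-X)\big],
$$

where $P$ integrates over a new observation. Let $\bar F_j$ follow the same recursion without $\xi_j$, starting from zero. With $\eta$ acting by multiplication,

$$
F-\bar F_J=\sum_{j=0}^{J-1}(K\eta)^j(F-KF)+(K\eta)^JF,\qquad \hat F_j-\bar F_j=\sum_{i=1}^{j}(K\eta)^{j-i}\xi_i . \tag{A7}
$$

Write $\bar A$ and $\bar M$ for the two versions of $\bar F_J$. Lemma A2, (A3)–(A5) and $\nu J\geqslant\alpha+2$ give

$$
\|A-\bar A\|_{1/W}\lesssim1,\qquad \|M-\bar M\|_W\lesssim N^{-1/2-c_1},\qquad \|A-\bar A\|_\infty+\|M-\bar M\|_\infty\lesssim N^{-c_1}.
$$

By Parseval's identity and (A5),

$$
\Big|\int\tilde\chi g(A-\bar A)(M-\bar M)\Big|\leqslant\|A-\bar A\|_{1/W}\,\|\tilde\chi g(M-\bar M)\|_W\lesssim N^{-1/2-c_1}. \tag{A8}
$$

*The stochastic terms.* Suppose that $\sup_Q|\hat F_{j-1}|\lesssim1$. Given the earlier folds, the summands of $\xi_j(x)$ have range and variance $O(V)$, by (A4). Bernstein's inequality on a grid of mesh $N^{-3}$, together with the gradient bound in (A4), shows that $\sup_Q|\xi_j|\lesssim(V\log N/N)^{1/2}$ with high probability. The functions $\bar F_j$ are bounded and $\eta$ is supported in $Q$. Induction in (A7) therefore shows that, with high probability, all the $\hat F_j$ are bounded on $Q$ and

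$$
\sup_Q|\hat A-A|+\sup_Q|\hat M-M|\lesssim N^{-c_1}(\log N)^{1/2}. \tag{A9}
$$

Next let $h$ be bounded, supported in $Q$ and independent of the folds used for $\hat F_J$. Put $h_j=(\eta K)^{J-j}h$. By (A7),

$$
\int h(\hat F_J-\bar F_J)=\hat g^{-1}\sum_{j=1}^J(\mathbb P_j-P)\big[\{U-T\tilde\chi(X)\hat F_{j-1}(X)\}(Kh_j)(X)\big].
$$

We have $\|Kh_j\|_\infty\lesssim\|h\|_\infty$. Hoeffding's inequality, applied to each fold given the earlier ones, yields with high probability

$$
\Big|\int h(\hat F_J-\bar F_J)\Big|\lesssim\|h\|_\infty(\log N/N)^{1/2}. \tag{A10}
$$

Let $\hat\phi$ be the function averaged in (5). Direct integration gives $P\hat\phi-\theta=-\int\tilde\chi g(A-\hat A)(M-\hat M)$, and

$$
(A-\hat A)(M-\hat M)=(A-\bar A)(M-\bar M)-(A-\bar A)(\hat M-\bar M)-(\hat A-\bar A)(M-\hat M).
$$

The first term is controlled by (A8). For the second, apply (A10) with $h=\tilde\chi g(A-\bar A)$. For the third, apply it with $h=\tilde\chi g(M-\hat M)$, which is independent of the folds used for $\hat A$.

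By (A9), $\hat\phi-w\phi_1$ is uniformly $O\{N^{-c_1}(\log N)^{1/2}\}$, so Hoeffding's inequality also controls $(\mathbb P_0-P)(\hat\phi-w\phi_1)$. Altogether, with high probability and simultaneously over pairs containing $s^*$,

$$
|\hat\theta(s,s')-\mathbb P_0(w\phi_1)|\lesssim N^{-1/2-c_1}\log N . \tag{A11}
$$

*Completion of the proof.* Since

$$
\min_s\hat\theta(s,s^*)\leqslant\min_s\max_{s'}\hat\theta(s,s')\leqslant\max_{s'}\hat\theta(s^*,s'),
$$

the quantity in Step 4 also satisfies (A11). Truncation does not increase its error, because $|w\phi_1|\leqslant L+1$, and it keeps the error bounded on the exceptional event. Each fold serves once as the last fold, and the dropped observations contribute $O(1/N)$. This proves (A1), and hence (6).

For the second assertion, enumerate the classes having rational exponents, integer $L$ and $\rho>1/2$. Every class with $\rho>1/2$ is contained in one of these. The requirements on the tuning constants can be met simultaneously for the first $j$ classes, by choosing in turn $t$, then $I$ and $\varepsilon$, then $\delta$, and then $J$. Choose increasing integers $n_j$ such that, with these constants, the left-hand side of (6) is at most $1/(jn)$ on all $j$ classes for $n\geqslant n_j$. Use the $j$th set of constants when $n_j\leqslant n<n_{j+1}$. The remaining assertions follow from the central limit theorem and the boundedness of $\phi$. $\square$

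### A·2. *Two tools for the lower bounds*

Let $f_*$ be the univariate logistic density. For a dimension $d\geqslant1$, choose a smooth compactly supported $\Phi$ on $\mathbb R^d$ that equals one on $[0,1]^d$ and satisfies $\int\Phi(y)\,\mathrm dy_1=0$ for all $(y_2,\ldots,y_d)$. For $0<h\leqslant1$ and independent uniform signs $(e_j)_{j\in\mathbb Z^d}$, put

$$
\Phi_j(y)=\Phi(y/h-j)\frac{f_*(hj_1)}{f_*(y_1)},\qquad \lambda^*=\sum_je_j\Phi_j,\qquad \lambda=\frac{\lambda^*}{\sum_j\Phi_j^2}.
$$

The derivatives of $\log f_*$ are bounded, and $\sum_j\Phi_j^2$ is bounded away from zero. The fields $\lambda$ and $\lambda^*$ are therefore uniformly bounded, with Hölder norms $O(h^{-s})$ of every order $s$. They have mean zero, and

$$
E\{\lambda(y)\lambda^*(y)\}=1,\qquad \int\lambda^*(y)f_*(y_1)\,\mathrm dy_1=0. \tag{A12}
$$

Each value involves a bounded number of signs. Points more than a fixed multiple of $h$ apart involve disjoint sets of signs.

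**Lemma A3.** *Form a graph on $n$ independent and identically distributed points by a symmetric rule, under which a random point is joined to any given point with probability at most $q_n$, where $nq_n\to0$. For each fixed $B\geqslant1$, we have $E\sum_GB^{|G|}=O(n^2q_n)$, where the sum is over connected components with at least two points.*

*Proof.* A given tree on $j$ points is present with probability at most $q_n^{j-1}$, and there are $j^{j-2}$ such trees. The expectation is therefore at most

$$
\sum_{j\geqslant2}\binom njj^{j-2}q_n^{j-1}B^j\leqslant q_n^{-1}\sum_{j\geqslant2}(3Bnq_n)^j=O(n^2q_n).\qquad\square
$$

Below, $B$ denotes a constant that may change from line to line. Potential outcomes are Bernoulli variables generated independently of $T$ given $X$.

### A·3. *Proof of Theorem* 2

Take $S_T$ and $S_0=S_1=S$ to be coordinate subspaces of dimensions $d_T$ and $d_Y$, with exactly $r$ coordinates in common. Let $f^0(x)=\prod_{i=1}^pf_*(x_i)$ and $m_0=1/2$. Put $D=n^{2/(1+2\rho)}$, so that $n/D\to0$. We construct two priors, indexed by $\vartheta=\pm1$, using a small constant $c>0$.

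*Case* 1: $\rho=\alpha/d_T+(\beta+\gamma)/d_Y$. Then $d_T>r$, since otherwise the first term in (1) would be strictly smaller. Construct $(\lambda,\lambda^*)$ on $S_T$ at scale $h_1=D^{-1/d_T}$, taking as its first coordinate one that is not in $S$. Construct an independent pair $(\mu,\mu^*)$ on $S$ at scale $h_2=D^{-1/d_Y}\leqslant h_1$. Put $a_1=ch_1^\alpha$, $a_2=ch_2^\beta$, $a_3=ch_2^\gamma$ and $a=a_1a_2a_3=c^3D^{-\rho}$. Define

$$
\pi=\tfrac12+a_1\lambda,\qquad m_1=\tfrac12+a_2\mu^*-2\vartheta a,\qquad f=f^0(1+\vartheta a_3\lambda^*\mu).
$$

By (A12), $f$ is a density under which $P_SX$ has the same distribution as under $f^0$. A second application of (A12) gives $\tau=-2\vartheta a$. For small $c$ and large $L$, all these distributions belong to $\mathcal P$, and $f\leqslant2f^0$.

Relative to $f^0$ times the uniform distribution on $\{0,1\}^2$, one observation has density

$$
q_\vartheta=(1+\vartheta a_3\lambda^*\mu)\,\{1+2(2T-1)a_1\lambda\}\,\{1+T(2Y-1)(2a_2\mu^*-4\vartheta a)\}.
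$$

By (A12), its average over the signs is $1+T(2Y-1)(4\vartheta a-4\vartheta a)=1$.

Join two observations if their field values involve a common sign. Given the signs, Lemma A3 applies with $q_n=O(1/D)$. The mixture density of the sample is a product over components $G$ of

$$
q_{\vartheta,G}=E\prod_{i\in G}q_\vartheta(O_i),
$$

where the expectation is over the signs. For a singleton this equals one. In general,

$$
|q_{1,G}-q_{-1,G}|\leqslant B^{|G|}a. \tag{A13}
$$

To see this, first delete the terms $4\vartheta a$, which changes the product by at most $B^{|G|}a$. What remains is a polynomial in $(\vartheta a_3,a_1,a_2)$ whose absolute coefficients sum to at most $B^{|G|}$. Reversing all the signs of $\lambda$ shows that each monomial has even total degree in $(a_3,a_1)$. Reversing those of $\mu$ shows the same for $(a_3,a_2)$. A monomial that is odd in $\vartheta$ is therefore divisible by $a_1a_2a_3$, which proves (A13).

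Reversing the signs of $\lambda$ also shows that $(X_1,\ldots,X_n)$ has the same distribution under both mixtures. Given the covariates, the components are independent, and the conditional probabilities on a component $G$ are at least $B^{-|G|}$. By (A13), the squared Hellinger distance between its two conditional distributions is at most $B^{|G|}a^2$, and it is zero for a singleton.

By subadditivity and Lemma A3, the squared Hellinger distance between the mixtures is $O(a^2n^2/D)=O(c^6)$, with a constant that does not depend on small $c$. The two values of $\tau$ differ by $4a$. For small $c$, Le Cam's two-hypothesis bound (Tsybakov, 2009, Ch. 2) gives a minimax risk of at least a constant times $a^2$. This has the required order.

*Case* 2: $\rho=(\alpha+\beta)/r$. This is essentially the construction of Robins et al. (2009). Construct $(\lambda,\lambda^*)$ on the $r$ common coordinates at scale $h=D^{-1/r}$. Put $a_1=ch^\alpha$, $a_2=ch^\beta$ and $a=a_1a_2$, and take

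$$
\pi=\tfrac12+a_1\lambda,\qquad m_1=\tfrac12+\vartheta a_2\lambda^*-2\vartheta a,\qquad f=f^0 .
$$

Again $\tau=-2\vartheta a$, and singletons have density one. After deletion of the terms $2\vartheta a$ in $m_1$, a monomial that is odd in $\vartheta$ is odd in $a_2$, and hence in $a_1$. Thus (A13) holds, and the rest of the argument is unchanged. $\square$

### A·4. *Proof of Theorem* 3

Write $f^0$ and $m_k^0$ for the density and regressions of $P^0$, $E_0$ for its expectation, and $Z=P_SX$. By Assumption 4, $f^0$ changes by at most a constant factor on a ball about $x$ whose radius is a fixed multiple of a negative power of $1+|x|$. The tail condition then bounds $f^0(x)$ by a polynomial times $\exp(-|x|/L)$. In particular, $Z$ has a bounded density.

*Directions.* Take functions $v(Z)$, $b_0(Z)$ and $b_1(Z)$ that are bounded together with all their derivatives, with $E_0v=0$. Take $e_0(X)$ and $e_1(X)$ with $\|e_k\|_\gamma<\infty$ and $E_0(e_k\mid Z)=0$. Such functions $v$ are dense among the square-integrable functions of $Z$ with mean zero.

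The sums $b_k+e_k$ are dense in $L_2(f^0)$. To see this, write $x=(z,x')$ in orthogonal coordinates, and let $\zeta$ be smooth with compact support. Let $\xi(x')\in[0,1]$ be a smooth compactly supported cut-off that equals one wherever $\zeta\neq0$. Then

$$
\zeta(x)-\xi(x')\,\frac{\int\zeta f^0\,\mathrm dx'}{\int\xi f^0\,\mathrm dx'}
$$

has compact support, finite $\gamma$-Hölder norm and conditional mean zero. It converges boundedly to $\zeta-E_0(\zeta\mid Z)$ as $\xi$ increases to one, and $E_0(\zeta\mid Z)$ can be approximated by functions $b_k$.

*The prior.* Fix $H>0$. Since $\beta+\gamma<d_Y/2$, we can take $h=n^{-c}$ with $1/d_Y<c<1/(2\beta+2\gamma)$. Put

$$
a_2=n^{-\beta/(2\beta+2\gamma)},\qquad a_3=Hn^{-\gamma/(2\beta+2\gamma)}.
$$

Then $a_2a_3=Hn^{-1/2}$, while $a_2h^{-\beta}$, $a_3h^{-\gamma}$ and $nh^{d_Y}$ all tend to zero.

For $|u|\leqslant H$, draw independent pairs of signs indexed by $(k,j)\in\{0,1\}\times\mathbb Z^{d_Y}$, each with uniform marginals and correlation $u/H$. On $S$ and at scale $h$, construct $\mu_k$ like $\lambda$ from the first signs of the pairs, and $\mu_k^*$ like $\lambda^*$ from the second. Then $E(\mu_k\mu_k^*)=u/H$ at every point. Keep $\pi$ fixed, and set

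$$
f=f^0\,(1+un^{-1/2}v)\,\{1+a_3(\mu_0e_0+\mu_1e_1)\},\qquad m_k=m_k^0+un^{-1/2}b_k+a_2\mu_k^* .
$$

Each $m_k$ is a function of $Z$. Since $E_0(e_k\mid Z)=0$, the function $f$ is a density. Whatever the signs, the density of $Z$ is that under $P^0$ multiplied by $1+un^{-1/2}v$. The perturbations of $m_k$ and $\log f$ tend to zero in their Hölder norms, so all these distributions lie in $\mathcal N_\Delta$ for large $n$.

Define

$$
\tau(u)=E_0\big[(1+un^{-1/2}v)\{m_1^0-m_0^0+un^{-1/2}(b_1-b_0)\}\big].
$$

The actual treatment effect differs from $\tau(u)$ by a weighted sum of independent signs. Since $Z$ has a bounded density, this sum has variance $O(a_2^2h^{d_Y})=o(1/n)$. Moreover, uniformly in $u$,

$$
n^{1/2}\tau'(u)\to E_0\{v(m_1^0-m_0^0)+(b_1+e_1)-(b_0+e_0)\}=\mathcal D . \tag{A14}
$$

*Information.* Consider the distribution of the sample after averaging over the signs, as a function of $u$. The variables $Z_1,\ldots,Z_n$ carry Fisher information $E_0v^2+o(1)$. Join two observations if they involve a common pair of signs. Given the $Z_i$, the components are independent, so their conditional informations add.

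For a singleton, $(X,T)$ has the same conditional distribution given $Z$ as under $P^0$, and

$$
\mathrm{pr}(Y=1\mid X,T=k)=m_k^0+un^{-1/2}b_k+a_2a_3(u/H)e_k=m_k^0+un^{-1/2}(b_k+e_k).
$$

With $\sigma_k^2=m_k^0(1-m_k^0)$, singletons therefore contribute at most $\sum_kE_0\{\pi_k(b_k+e_k)^2/\sigma_k^2\}+o(1)$ in total.

For a larger component $G$, the conditional likelihood is, apart from factors free of $u$, the average over the signs of

$$
\prod_{i\in G}\{1+a_3(\mu_0e_0+\mu_1e_1)(X_i)\}\;m_{T_i}(X_i)^{Y_i}\{1-m_{T_i}(X_i)\}^{1-Y_i}.
$$

This product is at least $B^{-|G|}$. Differentiating its explicit dependence on $u$ gives a term bounded by $B^{|G|}n^{-1/2}$.

The distribution of the signs also depends on $u$: a pair takes the value $(\epsilon,\epsilon')$ with probability $(1+\epsilon\epsilon'u/H)/4$. Differentiating this probability gives $(4H)^{-1}$ times the mixed difference of the product in $\epsilon$ and $\epsilon'$. The first sign enters only through $a_3\mu_k$ and the second only through $a_2\mu_k^*$, so the mixed difference is at most $B^{|G|}a_2a_3$. Only $O(|G|)$ pairs are involved. The conditional score of the component is therefore bounded by $B^{|G|}n^{-1/2}$.

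By Lemma A3, all such components together contribute $O(nh^{d_Y})=o(1)$. Uniformly in $u$, the total information is at most $\mathcal I+o(1)$, where

$$
\mathcal I=E_0v^2+\sum_{k=0}^1E_0\{\pi_k(b_k+e_k)^2/\sigma_k^2\}.
$$

*Conclusion.* Give $u$ a squared-cosine prior on $[-H,H]$, whose Fisher information is $c_*/H^2$ for an absolute constant $c_*$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk for $\tau(u)$ from below by $\{E\tau'(u)\}^2$ divided by the sum of the mean information and the prior information. By (A14), and because the actual effect is within $o(n^{-1/2})$ of $\tau(u)$ in $L_2$,

$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal N_\Delta}nE(\tilde\tau-\tau)^2\geqslant\frac{\mathcal D^2}{\mathcal I+c_*/H^2}.
$$

Let $H\to\infty$. Then let $v$, $b_1+e_1$ and $b_0+e_0$ converge in $L_2(f^0)$ to $m_1^0-m_0^0-\tau(P^0)$, $\sigma_1^2/\pi$ and $-\sigma_0^2/(1-\pi)$, respectively. Both $\mathcal D$ and $\mathcal I$ converge to $\sigma^2_{\rm eff}(P^0)$, which proves the lower bound.

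Attainment follows from Theorem 1 with $2L$ in place of $L$, because (2) converges to $\sigma^2_{\rm eff}(P^0)$ uniformly over $\mathcal N_\Delta$ as $\Delta\to0$. $\square$

## References

Birgé, L. & Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

Choi, C. F., Tang, Y. & Li, B. (2026). Sufficient causal inference. arXiv:2610.39422.

de Luna, X., Waernbaum, I. & Richardson, T. S. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika* **98**, 861–75.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Goldenshluger, A. & Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Prob. Theory Rel. Fields* **143**, 41–71.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315–31.

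Hahn, J. (2004). Functional restriction and efficiency in causal inference. *Rev. Econ. Statist.* **86**, 73–6.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators*, vols. I and II. Berlin: Springer.

Hou, Y. & Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Hu, Z., Follmann, D. A. & Wang, N. (2014). Estimation of mean response via the effective balancing score. *Biometrika* **101**, 613–24.

Huang, M.-Y. & Chan, K. C. G. (2017). Joint sufficient dimension reduction and estimation of conditional and average treatment effects. *Biometrika* **104**, 583–96.

Liu, L., Mukherjee, R., Newey, W. K. & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luo, W., Zhu, Y. & Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika* **104**, 51–65.

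Ma, S., Zhu, L., Zhang, Z., Tsai, C.-L. & Carroll, R. J. (2019). A robust and efficient approach to causal inference based on sparse sufficient dimension reduction. *Ann. Statist.* **47**, 1505–35.

Newey, W. K. & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ritov, Y. & Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–38.

Robins, J. M., Li, L., Tchetgen, E. & van der Vaart, A. W. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Beachwood, Ohio: Institute of Mathematical Statistics, pp. 335–421.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. W. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

Triebel, H. (1983). *Theory of Function Spaces*. Basel: Birkhäuser.

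Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
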